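# Second-order sensitivity analysis for parametric set-valued equilibrium problems with non-isolated active points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh's formula for the second-order contingent derivative of the solution map of a parametric set-valued equilibrium problem requires the active points to be isolated in the feasible set. We give a formula in which these points may move, and a pointwise theorem that contains Anh's. We then consider finite-dimensional problems with smooth, cone-reducible data, and assume no isolation, domination or second-order growth. Outside a null set, the formula together with proto-differentiability is equivalent to a weak form of Robinson regularity. This holds along every $C^2$ solution curve under a rank condition that is automatic for scalar problems, and in all directions under transversality. For almost every constant shift of the bifunction, the formula holds almost everywhere without rank, transversality or Robinson conditions. The smoothness used is $C^{\max\{2,d+1\}}$, where $d$ is the sum of the dimensions of the feasible sets and of the values of the bifunction. For $d\ge2$ it cannot be lowered to $C^{d,\alpha}$ with $\alpha<1$.

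**Mathematics Subject Classification.** 49J53, 49Q12, 58K05, 90C31.

**Keywords.** Sensitivity analysis, equilibrium problem, contingent derivative, set-valued map, Morse–Sard theorem.

## 1. Introduction

A basic aim of sensitivity analysis is to compute derivatives of a solution map from derivatives of the data. We study this question at the second order for the parametric equilibrium problem (PEP): find $x\in K(p)$ such that
$$F(x,y,p)\cap(-\operatorname{int}C)=\emptyset\qquad\forall y\in K(p).$$
Its solution set is denoted by $S(p)$.

Contingent derivatives of perturbation maps in vector optimization were studied by Tanino [13]. Li and Li [8] obtained first-order results for smooth weak vector equilibrium problems. Anh [1, Theorem 4.6] expressed the second-order contingent derivative of $S$ through those of $F$ and $K$. Besides domination, Robinson regularity, proto-differentiability and subregularity conditions, that theorem assumes that a Studniarski derivative of $K$ is trivial. This forces every $y_0\in K(p_0)$ with $0\in F(x_0,y_0,p_0)$ to be isolated in $K(p_0)$. In particular, the theorem does not apply when $0\in F(x_0,x_0,p_0)$ and $K(p_0)$ is convex with more than one point.

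Non-isolated active points move with the parameter and create extra curvature. For scalar sup-type functions, Kawasaki [7] described this curvature by a limit that is not, in general, determined by second derivatives at the active points. Formulas in terms of such derivatives are known under second-order growth conditions, see [4, Chapter 4]. The recent formulas of Bao and Cao [2] for efficient solution maps, when written in terms of the data, exclude nonzero critical directions. Another approach is to perturb the problem until a constraint qualification or nondegeneracy holds, see [3, 6]. Maxima of smooth families have also been studied by Sard-type methods, see [15].

We propose formula (4.1), in which an active point moves along an arbitrary parabola. An elementary pointwise result (Theorem 4.2) contains [1, Theorem 4.6]. Our main result, Theorem 4.5, concerns finite-dimensional, cone-reducible data. It shows that the formula holds almost everywhere under a weak Robinson condition and a first-order rank or transversality condition. The Robinson condition is also necessary, and none of these conditions is needed for almost every shift $F+b$. The active points may be infinite in number and degenerate at every parameter. In the scalar case, a shift does not remove this degeneracy. Examples show that the smoothness assumption is sharp and that the exceptional null sets cannot be omitted.

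Section 2 collects definitions and tools. Section 3 treats second derivatives of optimal value functions, using the decomposition method of Morse [10] in the parametric form introduced by Moreira [9]. Section 4 contains the results on (PEP).

## 2. Preliminaries

Let $P,X,Y$ be nonzero normed spaces, and let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior. Put
$$E:=Y\setminus(-\operatorname{int}C),\qquad \delta(z):=\operatorname{dist}(z,E),\qquad \operatorname{WMin}_CA:=\{a\in A\mid A-a\subseteq E\}.$$

A *jet* is a triple $\mathbf a=(a_0,a_1,a_2)$, identified with the parabola $\mathbf a(t)=a_0+ta_1+t^2a_2$. A sequence $(t_n,a^n)$ *follows* $\mathbf a$ if $t_n\to0^+$ and $a^n=\mathbf a(t_n)+o(t_n^2)$.

**Definition 2.1.** A jet $\mathbf a$ is *contingent* to a set $A$ if
$$\liminf_{t\to0^+}t^{-2}\operatorname{dist}(\mathbf a(t),A)=0,$$
and *adjacent* to $A$ if the limit exists and is $0$. We then write $a_2\in T^2_A(a_0,a_1)$ and $a_2\in T_A^{2(\flat)}(a_0,a_1)$, respectively.

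For a set-valued map $\Phi$, the second-order contingent and adjacent derivatives $D^2\Phi$ and $D^{2(\flat)}\Phi$ have graphs $T^2_{\operatorname{gr}\Phi}$ and $T^{2(\flat)}_{\operatorname{gr}\Phi}$. If they coincide at a given point and direction, $\Phi$ has the *second-order proto-contingent derivative* there.

The next notion is the cone reducibility of [4, Section 3.4.4].

**Definition 2.2.** A closed subset $A$ of a Euclidean space is *$C^k$-reducible* if every $\bar a\in A$ has a *chart*. A chart consists of an open neighborhood $O$ of $\bar a$, a $C^k$ submersion $g:O\to\mathbb R^l$ with $l\ge0$ and $g(\bar a)=0$, and a closed convex pointed cone $Q$, such that $A\cap O=g^{-1}(Q)$.

A set-valued map $\Phi$ is *$C^k$-reducible* if it is locally bounded and its graph $\{(\xi,\eta)\mid\eta\in\Phi(\xi)\}$ is $C^k$-reducible by charts for which $D_\eta g$ is surjective.

Convex polyhedra, Lorentz cones and cones of positive semidefinite matrices are $C^\infty$-reducible. A locally bounded map defined by finitely many $C^k$ equations and inequalities is $C^k$-reducible if the active gradients with respect to $\eta$ are linearly independent. So is $f+M$, where $f$ is $C^k$ and $M$ is a compact $C^k$-reducible set.

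If $(g,Q)$ is a chart of $-C$ at a boundary point, then $g$ can be completed to a local coordinate system. Hence, near that point and up to positive constant factors,
$$\delta(z)\asymp\delta_Q(g(z)),\qquad\text{where }\ \delta_Q:=\operatorname{dist}(\cdot,\mathbb R^l\setminus\operatorname{int}Q).\tag{2.1}$$

**Lemma 2.3.** *Let $A$, $\Phi$ and $C$ be $C^k$-reducible, $k\ge2$.*

(i) *There are countably many charts such that each point of $A$ is a zero of one of them. The same holds for $\operatorname{gr}\Phi$.*

(ii) *If $(\boldsymbol\xi,\boldsymbol\eta)$ is contingent to $\operatorname{gr}\Phi$ and $(t_n,\xi^n)$ follows $\boldsymbol\xi$, then for large $n$ there are $\eta^n\in\Phi(\xi^n)$ such that $(t_n,\eta^n)$ follows $\boldsymbol\eta$.*

(iii) *If $z_0\in E$ and $\mathbf z$ is not adjacent to $E$, then $\liminf_{t\to0^+}\delta(\mathbf z(t))/t^2>0$.*

*Proof.* (i) In a chart, the contingent cone of $A$ at $a$ is $Dg(a)^{-1}T_Q(g(a))$. Its lineality space has codimension $l$ if $g(a)=0$, and smaller codimension otherwise. Thus the set $A_l$ of points where this codimension equals $l$ meets $O$ exactly in $g^{-1}(0)$. Apply the Lindelöf property to each $A_l$.

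(ii) In a chart at $(\xi_0,\eta_0)$, write $g(\boldsymbol\xi(t),\boldsymbol\eta(t))=tq_1+t^2q_2+o(t^2)$. The convex function $t\mapsto\operatorname{dist}(q_1+tq_2,Q)$ is $o(t)$ along a sequence, and hence as $t\to0^+$. Therefore $\operatorname{dist}(g(\xi^n,\boldsymbol\eta(t_n)),Q)=o(t_n^2)$. Since $D_\eta g$ is surjective, the implicit function theorem gives the required $o(t_n^2)$ correction of $\boldsymbol\eta(t_n)$.

(iii) Necessarily $z_0$ is a boundary point of $-C$. In a chart at $z_0$, write $g(\mathbf z(t))=tq_1+t^2q_2+o(t^2)$. By (2.1), $q_1+t_0q_2\in\operatorname{int}Q$ for arbitrarily small $t_0>0$, so $q_1\in Q$. Fix such a $t_0$. Since $\delta_Q$ is concave on $Q$, we have $\delta_Q(q_1+tq_2)\ge(t/t_0)\delta_Q(q_1+t_0q_2)$ for $0<t<t_0$. Now use (2.1) again. □

We denote Hausdorff measures by $\mathcal H^r$ and use the following classical facts.

- **(F1)** At almost every point of an open set on which it is locally semiconcave, a function $\beta$ is differentiable and $\nabla\beta$ is differentiable relative to its domain. Moreover, $\beta$ has there the second-order Taylor expansion with the resulting Hessian $\nabla^2\beta$ (Alexandrov's theorem, [11, Theorem 13.51]).
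- **(F2)** A $C^k$ map on an $m$-dimensional manifold sends the points where its rank is at most $\nu<m$ to an $\mathcal H^{\nu+(m-\nu)/k}$-null set [5, 3.4.3].
- **(F3)** Two Lipschitz hypersurfaces in $\mathbb R^N\times\mathbb R^m$ have the same tangent hyperplane at $\mathcal H^{N+m-1}$-almost every common point. Suppose that $A$ is $\mathcal H^{N+m-1}$-null, or is the set of points of a Lipschitz hypersurface where the tangent hyperplane contains $\mathbb R^N\times\{0\}$. Then $\{u\mid(u,b)\in A\}$ is $\mathcal H^{N-1}$-null for almost every $b$ [5, 2.10.25, 3.2.19, 3.2.22].

## 3. Second-order derivatives of optimal value functions

The aim of this section is to differentiate a stationarity equation when the implicit function theorem is unavailable. Subscripts denote partial derivatives. The first lemma is a version of the decompositions in [9, 10], and we include its proof for completeness.

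**Lemma 3.1.** *Let $A\subseteq\mathbb R^r\times\mathbb R^m$ and let $j\ge0$ be an integer. Then $A$ is a countable union of sets $\Psi(Z)$ with the following properties. The map $\Psi(s,v)=(s,\psi(s,v))$ is $C^1$ on an open subset of $\mathbb R^r\times\mathbb R^{m'}$ containing $Z$, where $m'\le m$. Every function $f$ that is $C^j$ near $A$ and vanishes on $A$ satisfies*
$$f(\Psi(s,v'))=o(|v'-v|^j)\quad\text{as }v'\to v,\qquad\text{for each }(s,v)\in Z.\tag{3.1}$$

*Proof.* We use induction on $m+j$. If $m=0$ or $j=0$, take the identity. Otherwise, let $A'$ consist of the points $(s,w)\in A$ at which $f_w=0$ for every $f$ as in the statement.

Apply the induction hypothesis to $A'$ with exponent $j-1$. It gives $f_w(\Psi(s,v'))=o(|v'-v|^{j-1})$. Integration along the segment from $v$ to $v'$ yields (3.1).

Near a point of $A\setminus A'$, the implicit function theorem places $A$ in the image of a $C^j$ map $\Theta(s,\hat w)=(s,\vartheta(s,\hat w))$, where $\hat w\in\mathbb R^{m-1}$. Each $f\circ\Theta$ is $C^j$ near $\Theta^{-1}(A)$ and vanishes on it. Apply the induction hypothesis to $\Theta^{-1}(A)$ with exponent $j$, and compose the resulting maps with $\Theta$. Countably many such neighborhoods cover $A\setminus A'$. □

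**Lemma 3.2.** *Let $j\ge1$, and let $\Gamma$ be a $C^j$ map from an open subset of a Euclidean space to $\mathbb R^L$. Let $I\subseteq\mathbb R$, and let $\xi:I\to\mathbb R^L$ have a derivative $\xi'(\theta)$, relative to $I$, at each $\theta\in I$. Then, for almost every $\theta\in I$,*
$$\xi'(\theta)\in\operatorname{im}D\Gamma(a)\quad\text{for all }a\text{ with }\Gamma(a)=\xi(\theta)\text{ and }\dim\ker D\Gamma(a)\le j.$$

*Proof.* It suffices to treat, locally, the points where $D\Gamma$ has a fixed rank $r$ and a kernel of dimension $m\le j$. After a $C^j$ change of the source coordinates and a permutation of the target coordinates,
$$\Gamma(s,w)=(s,f(s,w)),\qquad(s,w)\in\mathbb R^r\times\mathbb R^m.$$
The points of rank $r$ form the set $A=\{f_w=0\}$. Write $\xi=(\xi_1,\xi_2)$ accordingly. The conclusion fails for $\theta$ at $a\in A$ exactly when
$$\Gamma(a)=\xi(\theta),\qquad\Delta:=\xi_2'(\theta)-f_s(a)\xi_1'(\theta)\ne0.\tag{3.2}$$

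Decompose $A$ by Lemma 3.1 with exponent $j-1$. Fix one piece $\Psi(Z)$ and put $\tilde f=f\circ\Psi$. This map is $C^1$ near $Z$. At $(s,v)\in Z$ we have $\tilde f_s=f_s\circ\Psi$, and integration gives $\tilde f(s,v')-\tilde f(s,v)=o(|v'-v|^j)$.

Let $J$ be the set of pairs $(\theta,v)$ such that $(\xi_1(\theta),v)\in Z$ and (3.2) holds for $a=\Psi(\xi_1(\theta),v)$. As $(\theta',v')\to(\theta,v)$ in $J$,
$$\begin{aligned}\xi_2(\theta')-\xi_2(\theta)&=\big[\tilde f(\xi_1(\theta'),v')-\tilde f(\xi_1(\theta),v')\big]+\big[\tilde f(\xi_1(\theta),v')-\tilde f(\xi_1(\theta),v)\big]\\&=f_s(a)\xi_1'(\theta)(\theta'-\theta)+o(|\theta'-\theta|)+o(|v'-v|^j).\end{aligned}$$
Since $\Delta\neq0$, it follows that $|\theta'-\theta|=o(|v'-v|^j)$.

For each integer $i\ge1$, take the points of $J$ for which $|\theta'-\theta|\le|v'-v|^j$ holds at all points of $J$ within distance $1/i$. Divide this set into countably many pieces of diameter less than $1/i$. All these pieces together cover $J$. Each is the graph $\theta=\sigma(v)$ of a continuous function on a bounded set $V\subseteq\mathbb R^{m'}$, and $\sigma(v')-\sigma(v)=o(|v'-v|^j)$ at each $v\in V$.

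It remains to show that $\sigma(V)$ is null. For $\varepsilon>0$, the sets
$$V_n:=\{v\in V\mid|\sigma(v')-\sigma(v)|\le\varepsilon|v'-v|^j\text{ whenever }v'\in V,\ |v'-v|\le1/n\}$$
increase to $V$. We can cover $V$ by at most $cn^{m'}$ cubes of diameter at most $1/n$, with $c$ independent of $n$ and $\varepsilon$. Hence $\sigma(V_n)$ has outer measure at most $c\varepsilon n^{m'-j}\le c\varepsilon$. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $\sigma(V)$. Let $\varepsilon\to0$. □

**Proposition 3.3.** *Let $h$ be $C^k$ on an open subset of $\mathbb R^r\times\mathbb R^m$, with $k\ge\max\{2,m+1\}$. Let $\beta$ be locally semiconcave on an open subset of $\mathbb R^r$. Almost every $s_0$ satisfies (F1) and has the following property. If*
$$h(s_0,w_0)=\beta(s_0),\qquad\nabla h(s_0,w_0)=(\nabla\beta(s_0),0),\tag{3.3}$$
*then for each jet $\mathbf s=(s_0,s_1,s_2)$ there is $w_1$ such that*
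$$h(\mathbf s(t),w_0+tw_1)=\beta(\mathbf s(t))+o(t^2).\tag{3.4}$$

*Proof.* We restrict $s_0$ to a Borel set of full measure on which (F1) holds. It suffices to solve
$$\nabla^2h(s_0,w_0)(s_1,w_1)=(\nabla^2\beta(s_0)s_1,0)\tag{3.5}$$
for $w_1$, since (3.4) then follows by comparing Taylor expansions. By linearity, we may fix a coordinate vector $s_1$.

The set of $s_0$ for which (3.5) is unsolvable at some $w_0$ satisfying (3.3) is a projection of a Borel set. It is therefore Lebesgue measurable. The map $\Gamma(s,w)=(s,\nabla h(s,w))$ is $C^{k-1}$, and $\dim\ker D\Gamma\le m\le k-1$. Apply Lemma 3.2 to
$$\xi(\theta)=(\bar s+\theta s_1,\nabla\beta(\bar s+\theta s_1),0).$$
It shows that the exceptional set meets each line parallel to $s_1$ in a null set. Fubini's theorem completes the proof. □

## 4. Sensitivity analysis for parametric equilibrium problems

Consider (PEP) with $K:P\to2^X$ and $F:X\times X\times P\to2^Y$. Write $u=(p,x)\in U:=P\times X$ and define the *gap*
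$$\gamma(u):=\sup\{\delta(z)\mid y\in K(p),\ z\in F(x,y,p)\},$$
with $\sup\emptyset:=0$. Then $\operatorname{gr}S=\{u\in\operatorname{gr}K\mid\gamma(u)=0\}$.

A *test* of a jet $\mathbf u=(\mathbf p,\mathbf x)$ is a pair of jets $(\mathbf y,\mathbf z)$ such that $(\mathbf p,\mathbf y)$ is contingent to $\operatorname{gr}K$ and $(\mathbf x,\mathbf y,\mathbf p,\mathbf z)$ is contingent to $\operatorname{gr}F$. The jet $\mathbf u$ *passes* the test if $\mathbf z$ is adjacent to $E$. A pair of jets is *based in* $\Lambda\subseteq(X\times Y)^2$ if $(y_0,z_0,y_1,z_1)\in\Lambda$.

Our formula says that the jets contingent to $\operatorname{gr}S$ are the jets contingent to $\operatorname{gr}K$ that pass all tests based in $\Lambda$. Explicitly, for all $p_2\in P$,
$$\begin{aligned}D^2S(p_0,x_0,p_1,x_1)(p_2)=\big\{&x_2\in D^2K(p_0,x_0,p_1,x_1)(p_2)\ \big|\\&D^2F(x_0,y_0,p_0,z_0,x_1,y_1,p_1,z_1)(x_2,y_2,p_2)\subseteq T_E^{2(\flat)}(z_0,z_1)\\&\forall(y_0,z_0,y_1,z_1)\in\Lambda,\ \forall y_2\in D^2K(p_0,y_0,p_1,y_1)(p_2)\big\}.\end{aligned}\tag{4.1}$$
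Since $T_E^2(0,0)=T_E^{2(\flat)}(0,0)=E$, the formula of [1, Theorem 4.6] is the case
$$\Lambda=\Lambda_0:=\{(y_0,0,0,0)\mid y_0\in\Omega\},\qquad\Omega:=\{y\in K(p_0)\mid0\in F(x_0,y,p_0)\}.$$

**Definition 4.1.** Let $u_0\in\operatorname{gr}S$ and $u_1\in U$.

(i) $S$ is *exact* at $(u_0,u_1)$ if it has the second-order proto-contingent derivative there and (4.1) holds with $\Lambda=(X\times Y)^2$.

(ii) *Condition (R)* holds at $(u_0,u_1)$ if, for every sequence $(t_n,u^n)$ that follows a jet $(u_0,u_1,u_2)$ and has $u^n\in\operatorname{gr}K$,
$$\gamma(u^n)=o(t_n^2)\ \Longrightarrow\ \operatorname{dist}(u^n,\operatorname{gr}S)=o(t_n^2).$$

Condition (R) follows from the Robinson-type estimate $\operatorname{dist}(x,S(p))\le\mu\gamma(p,x)$ for $(p,x)\in\operatorname{gr}K$ near $u_0$.

We begin with the pointwise result. As in [1], put
$$G(u):=\bigcup_{y\in K(p)}\big(F(x,y,p)\cup\{0\}\big),\qquad W(u):=\operatorname{WMin}_CG(u).$$
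For a cone $\hat C\subseteq C$, put $H(u):=\{(y,z)\mid y\in K(p),\ z\in F(x,y,p)\cap(-\hat C)\}$.

**Theorem 4.2.** *Fix $u_0\in\operatorname{gr}S$, $u_1$, $\Lambda$ and $\hat C$. Consider the following conditions, for all jets $\mathbf u=(u_0,u_1,u_2)$ and all sequences $(t_n,u^n)$ following them.*

- (A1) *For some $\mu>0$, $\gamma(u)\le\mu\sup\{\delta(z)\mid(y,z)\in H(u)\}$ near $u_0$. This is automatic if $\hat C=C$.*
- (A2) *Every sequence $(y^n,z^n)\in H(u^n)$ has a subsequence that, with the corresponding $t_n$, follows a pair of jets based in $\Lambda$.*
- (A3) *If $\operatorname{dist}(u^n,\operatorname{gr}S)=o(t_n^2)$, then $\gamma(u^n)=o(t_n^2)$.*
- (A4) *For every test $(\mathbf y,\mathbf z)$ of $\mathbf u$ based in $\Lambda$, the jet $(\mathbf u,\mathbf z)$ is adjacent to $\operatorname{gr}G$, and $T^2_E(z_0,z_1)=T^{2(\flat)}_E(z_0,z_1)$.*

*Conditions (R), (A1), (A2) imply "$\supseteq$" in (4.1). Conditions (A3), (A4) imply "$\subseteq$".*

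*Proof.* "$\supseteq$": Suppose that $\mathbf u$ passes all tests based in $\Lambda$ and is followed by $(t_n,u^n)$ with $u^n\in\operatorname{gr}K$. If $\gamma(u^n)$ is not $o(t_n^2)$, then (A1) and (A2) give a test based in $\Lambda$ with $\delta(\mathbf z(t_n))\ge ct_n^2$ along a subsequence, where $c>0$. This is impossible. By (R), $\mathbf u$ is contingent to $\operatorname{gr}S$.

"$\subseteq$": Let $\operatorname{dist}(\mathbf u(t_n),\operatorname{gr}S)=o(t_n^2)$, and take a test based in $\Lambda$. By (A4), there are $z^n\in G(u^n)$ such that $(t_n,(u^n,z^n))$ follows $(\mathbf u,\mathbf z)$. By (A3), $\delta(z^n)=o(t_n^2)$. Thus $\mathbf z$ is contingent to $E$, and hence adjacent to it. □

**Proposition 4.3.** *The assumptions of [1, Theorem 4.6] imply (R) and (A1)–(A4) with $\Lambda=\Lambda_0$.*

*Proof.* Derivatives of $G$ and $W$ are taken at $(u_0,0)$ in the direction $(u_1,0)$. In [1], $X$ is finite dimensional, $\operatorname{gr}K$ is compact and $\operatorname{gr}F$ is closed. There is a closed convex cone $\hat C\subseteq\operatorname{int}C\cup\{0\}$ with a compact base such that $G\subseteq W+\hat C$ near $u_0$. Conditions (3.2) and (4.2) of [1] and its directional Robinson regularity give, respectively:

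(a) if $t_n\to0^+$, $r_n>0$, $r_nv^n\in G(u_0+t_nu_1+o(r_n))$ and $v^n\to v\in-\hat C$, then $v=0$;

(b) if $y_0\in\Omega$, $r_n\to0^+$, $y_0+r_n^2v^n\in K(p_0+o(r_n))$ and $v^n\to v$, then $v=0$;

(c) if $0\in D^2W(u_2)$, then $\operatorname{dist}(x^n,S(p^n))=O(\operatorname{dist}(0,W(u^n)))$ along sequences in $\operatorname{gr}K$ that follow $\mathbf u$ and satisfy $\operatorname{dist}(0,W(u^n))\to0$.

The remaining assumptions, together with [1, Theorem 3.11 and Proposition 4.5], give:

(d) $D^2G=D^{2(\flat)}G$, $D^2W(u_2)=\operatorname{WMin}_CD^2G(u_2)$, and $z_2\in D^2G(u_2)$ for every test based in $\Lambda_0$.

Condition (A4) follows from (d).

Let $(t_n,u^n)$ follow $\mathbf u$, and let $z^n\in G(u^n)\cap(-\hat C)$. Then $z^n/t_n^2$ is bounded, since otherwise (a) would fail along a subsequence with $r_n=\|z^n\|$. As $\hat C$ has a compact base, $z^n/t_n^2$ is relatively compact. If $(y^n,z^n)\in H(u^n)$, a subsequence of $y^n$ converges to some $y_0\in\Omega$. Along it, $(y^n-y_0)/t_n^2$ is bounded, since otherwise (b) would fail with $r_n=\|y^n-y_0\|^{1/2}$. This proves (A2).

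For $u$ near $u_0$ with $K(p)\ne\emptyset$, we have $0\in G(u)$, so there is $\zeta(u)\in W(u)\cap(-\hat C)$. Put $\zeta(u)=0$ if $K(p)=\emptyset$. Weak minimality and compactness of the base give
$$\gamma(u)\le\|\zeta(u)\|\le\mu\,\delta(\zeta(u))\le\mu\gamma(u)$$
for some $\mu>0$. This proves (A1). If $u^n\in\operatorname{gr}K$ and $\gamma(u^n)=o(t_n^2)$, then $\zeta(u^n)=o(t_n^2)$. Hence $0\in D^2W(u_2)$, and (c) gives (R).

Finally, suppose that $\operatorname{dist}(u^n,\operatorname{gr}S)=o(t_n^2)$. Since $0\in W$ on $\operatorname{gr}S$, we have $0\in D^2W(u_2)$. A nonzero cluster point of $\zeta(u^n)/t_n^2$ would lie in $D^2G(u_2)\cap(-\operatorname{int}C)$, contrary to (d). Thus $\gamma(u^n)=o(t_n^2)$, which is (A3). □

The next example shows that the extension is strict.

**Example 4.4.** Let $P=X=Y=\mathbb R$, $C=\hat C=\mathbb R_+$, $K(p)=[p+p^2,p+p^2+1]$ and $F(x,y,p)=\{y-x\}$. Then $S(p)=\{p+p^2\}$ and $\gamma=\max\{0,x-p-p^2\}$. Take $u_0=(0,0)$, $u_1=(1,1)$ and $\Lambda=\mathbb R^4$.

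Conditions (R), (A1) and (A3) are clear, and (A4) follows from Lemma 2.3. Condition (A2) holds because $(y^n,z^n)\in H(u^n)$ forces $y^n=t_n+O(t_n^2)$ and $z^n=O(t_n^2)$. Thus both sides of (4.1) equal $\{p_2+1\}$. In contrast, $D^2K(0,0,1,0)(p_2)=\emptyset$, so the right-hand side with $\Lambda_0$ is $[p_2+1,\infty)$.

Condition (A2) is a strong compactness requirement, and we now dispense with it. From here on, $P,X,Y$ are Euclidean and $K,F,C$ are reducible. Using Hausdorff dimension, put
$$N:=\dim U,\qquad d:=\max_p\dim K(p)+\max_{x,y,p}\dim F(x,y,p).$$

An *active point over* $u_0\in\operatorname{gr}S$ is a point $a=(u_0,y_0,z_0)$ with $y_0\in K(p_0)$ and $z_0\in F(x_0,y_0,p_0)\cap(-C)$. Charts of $\operatorname{gr}K$, $\operatorname{gr}F$ and $-C$ at the corresponding points give
$$g(u,y,z):=\big(g_1(p,y),\,g_2(x,y,p,z),\,g_3(z)\big)\in\mathbb R^{l},\qquad Q:=Q_1\times Q_2\times Q_3,$$
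where $l=l_1+l_2+l_3$. The derivative $D_{(y,z)}(g_1,g_2)$ is surjective. Since $z_0$ is a boundary point of $-C$, we have $l_3\ge1$, and so
$$\dim X+\dim Y-l\le d-1.\tag{4.2}$$

We call $u_0$ *transversal* if $\operatorname{rank}Dg(a)=l$ at every active point $a$ over it. We call $u_0$ *simple* if $\operatorname{rank}D_{(y,z)}g(a)\ge l-1$ at every such point. These ranks do not depend on the charts, because $\ker Dg_i(a)$ is the lineality space of the corresponding contingent cone. If $Y=\mathbb R$, then $l_3=1$ and every point of $\operatorname{gr}S$ is simple.

For $b\in Y$, let $S_b$ be the solution map obtained by replacing $F$ with $F+b$.

**Theorem 4.5.** *Let $P,X,Y$ be Euclidean spaces, and let $K,F,C$ be $C^k$-reducible with $k=\max\{2,d+1\}$.*

(i) *Let $\xi$ be a $C^2$ curve in $\operatorname{gr}S$. For almost every $\theta$ such that $\xi(\theta)$ is simple, $S$ is exact at $(\xi(\theta),\xi'(\theta))$ if and only if (R) holds there.*

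(ii) *For $\mathcal H^{N-1}$-almost every transversal point $u_0\in\operatorname{gr}S$ and every $u_1\in U$, $S$ is exact at $(u_0,u_1)$ if and only if (R) holds there. At these points, both properties hold whenever the contingent cone $T_{\operatorname{gr}S}(u_0)$ spans $U$.*

(iii) *For almost every $b\in Y$, the map $S_b$ is exact at $(u_0,u_1)$ for $\mathcal H^{N-1}$-almost every $u_0\in\operatorname{gr}S_b$ and every $u_1\in U$.*

The measure in (ii) and (iii) is surface measure, so these assertions describe the boundary of a graph with interior. They give no information when the graph is $\mathcal H^{N-1}$-null. Assertion (i) applies whatever the dimension of the graph.

For the proof, we say that *condition (V)* holds at $(u_0,u_1)$ if $\gamma(u^n)=o(t_n^2)$ whenever $(t_n,u^n)$ follows a jet $(u_0,u_1,u_2)$ that passes all tests.

**Lemma 4.6.** *Under the assumptions of Theorem 4.5, let $u_0\in\operatorname{gr}S$. Every jet at $u_0$ that is contingent to $\operatorname{gr}S$ passes all tests. If (V) holds at $(u_0,u_1)$, then exactness there is equivalent to (R).*

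*Proof.* Suppose that $\mathbf u$ fails a test. Since the graphs are closed and $u_0\in\operatorname{gr}S$, this test has $z_0\in E$. Apply Lemma 2.3(ii) to $K$ and then to $F$, and use Lemma 2.3(iii). We obtain
$$\liminf_n\gamma(u^n)/t_n^2>0\quad\text{for every sequence following }\mathbf u.\tag{4.3}$$
This proves the first assertion.

Assume (V) and (R), and let $\mathbf u$ be contingent to $\operatorname{gr}K$ and pass all tests. For any $t_n\to0^+$, Lemma 2.3(ii) gives a sequence in $\operatorname{gr}K$ following $\mathbf u$. By (V) and (R), $\mathbf u$ is adjacent to $\operatorname{gr}S$. Thus $S$ is exact.

Conversely, assume exactness, and let a sequence in $\operatorname{gr}K$ with $\gamma(u^n)=o(t_n^2)$ follow $\mathbf u$. By (4.3), $\mathbf u$ passes all tests. It is therefore adjacent to $\operatorname{gr}S$, which gives (R). □

We next introduce local value functions. Fix countable families of charts as in Lemma 2.3(i). Let $a$ be active over a simple and transversal point, and form $g$ from charts in these families that vanish at $a$.

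At $a$, the map $g$ has rank $l$ and the map $(u,g)$ has rank at least $N+l-1$. Hence we can write $u=(s,\tau)$, where $\tau$ is a coordinate of $U$ or its negative, so that $(s,g)$ is a submersion at $a$. Adding some of the linear coordinates of $U\times X\times Y$, denoted by $w$, we get $C^k$ local coordinates $(s,w,q)$ with $q=g$. By (4.2), $\dim w\le d$.

A *box* is a compact subset of such a coordinate neighborhood that corresponds to a product $B_1\times B_2\times B_3$ of closed balls, with $B_3$ centered at $0$. By the Lindelöf property, we can fix countably many boxes so that each active point as above is interior to one of them and has $q=0$ in it. We keep each box with both signs of $\tau$.

In a box, write $\tau=h(s,w,q)$. For $s\in\operatorname{int}B_1$, put
$$\beta(s):=\min\{h(s,w,q)\mid w\in B_2,\ q\in B_3\cap Q\},\qquad\varphi(u):=\beta(s)-\tau.$$
The function $\beta$ is semiconcave and Lipschitz, since $h_s$ and $h_{ss}$ are bounded on the box.

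**Lemma 4.7.** *Let $a$ be active over a simple and transversal point $u_0$, with coordinates $(s_0,w_0,0)$ in its box. Put $\ell_a(v):=h_s(s_0,w_0,0)v_s-v_\tau$ for $v=(v_s,v_\tau)\in U$. For a suitable sign of $\tau$, the following hold.*

(a) *$\varphi(u_0)=0$, $h_w(s_0,w_0,0)=0$, and $\varphi\ge0$ on $\operatorname{gr}S$ near $u_0$.*

(b) *If a jet $\mathbf u=(\mathbf s,\boldsymbol\tau)$ at $u_0$ passes all tests, then for every $w_1$,*
$$\lim_{t\to0^+}t^{-2}\big[h(\mathbf s(t),w_0+tw_1,0)-\boldsymbol\tau(t)\big]\in[0,+\infty].$$

(c) *Let $t_n\to0^+$ and $(u^n,y^n,z^n)\to a$, where $y^n\in K(p^n)$, $z^n\in F(x^n,y^n,p^n)$ and $\delta(z^n)\ge ct_n^2$ for some $c>0$. If $v^n\to v$, then*
$$\limsup_n\,t_n^{-2}\varphi(u^n-t_n^2v^n)<-\ell_a(v).$$

*Proof.* (a) The set $M^\circ:=\{(w,q)\in B_2\times(B_3\cap Q)\mid q_3\in\operatorname{int}Q_3\}$ is convex and dense in $B_2\times(B_3\cap Q)$. If $h(s,\cdot)-\tau$ vanishes at a point of $M^\circ$, that point has $y\in K(p)$ and $z\in F(x,y,p)\cap(-\operatorname{int}C)$. In that case $(s,\tau)\notin\operatorname{gr}S$.

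Consequently $h(s_0,\cdot)-\tau_0$ has a constant sign on $M^\circ$. Choose the sign of $\tau$ to make it positive. Then $(w_0,0)$ attains the minimum $\beta(s_0)=\tau_0$, and $h_w=0$ there. If $u$ is near $u_0$ and $\varphi(u)<0$, then $h(s,\cdot)-\tau$ takes both signs on $M^\circ$. It therefore has a zero there, so $u\notin\operatorname{gr}S$.

For the remaining assertions, put $\lambda=(\lambda_1,\lambda_2,\lambda_3):=h_q(s_0,w_0,0)$. By minimality, $\lambda_3\ge0$ on $Q_3$. Let $\pi$ denote the projection onto $U$. Differentiating $\tau=h(s,w,g)$ gives
$$\ell_a\circ\pi=-\lambda\circ Dg(a).\tag{4.4}$$
If $\lambda_3=0$, restricting (4.4) to $\ker\pi$ and using the surjectivity of $D_{(y,z)}(g_1,g_2)$ gives $\lambda=0$. This contradicts $\ell_a\ne0$. Thus $\lambda_3>0$ on $\operatorname{int}Q_3$. Fix $e=(0,0,e_3)$ with $e_3\in\operatorname{int}Q_3$, and put $\kappa:=\lambda(e)>0$.

(b) The limit exists in $[-\infty,+\infty]$, because the bracket is a $C^2$ function of $t$. Suppose that it is negative. Since $\kappa>0$, the equation
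$$h(\mathbf s(t),w_0+tw_1,\rho(t)e)=\boldsymbol\tau(t)$$
has a $C^2$ solution with $\rho(0)=0$, and $\rho(t)\ge c_1t^2$ for small $t>0$, where $c_1>0$. The $C^2$ curve with coordinates $(\mathbf s(t),w_0+tw_1,\rho(t)e)$ lies over $\mathbf u(t)$ and has $q\in Q$ for small $t\geq0$. By (2.1), its $z$-component satisfies $\delta\ge c_2t^2$ with $c_2>0$. The Taylor jets of its $y$- and $z$-components form a test that $\mathbf u$ fails, a contradiction.

(c) Let $(s^n,w^n,q^n)$ be the coordinates of the given points. By (2.1), there is $c'>0$ such that $q^n-c't_n^2e\in Q$ for large $n$. Hence
$$\begin{aligned}\varphi(u^n-t_n^2v^n)&\le h(s^n-t_n^2v^n_s,w^n,q^n-c't_n^2e)-h(s^n,w^n,q^n)+t_n^2v^n_\tau\\&=-t_n^2\big(\ell_a(v)+c'\kappa+o(1)\big).\end{aligned}$$
This proves (c). □

*Proof of Theorem 4.5.* We start with two observations.

First, suppose that (V) fails for a jet $\mathbf u$ and a sequence $(t_n,u^n)$. By local boundedness and closedness of the graphs, a subsequence gives points as in Lemma 4.7(c) converging to an active point over $u_0$.

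Second, consider the *extended problem* with parameter $(p,b)$ and data $K(p)$, $F(x,y,p)+b$. It has the same $d$, and its charts are $g_1(p,y)$, $g_2(x,y,p,z-b)$, $g_3(z)$. All points of its solution graph are transversal, as one sees by varying $y$, $z$ and $b$ in turn. A point $(u_0,0)$ is simple exactly when $u_0$ is simple. For constant $b$, its gap and its tests are those of the problem defining $S_b$. Hence (V) for the extended problem at $((u_0,b),(u_1,0))$ implies (V) for $S_b$ at $(u_0,u_1)$.

(i) By Lemma 4.6, it suffices to prove (V). Passing to the extended problem and the curve $(\xi,0)$, we may assume that all points are transversal.

For each box, write $\xi=(\xi_s,\xi_\tau)$ for the components of the curve. Apply Lemma 3.2 to
$$\Gamma(s,\sigma,w):=\big(s,\ \sigma,\ h_w(s,w,0),\ h_s(s,w,0)\sigma\big)$$
and to the curve $(\xi_s,\xi_s',0,\xi_\tau')$. The lemma covers all preimages, because $\Gamma$ is $C^{k-1}$ and $\dim\ker D\Gamma\le d\le k-1$. Discard the resulting countably many null sets and the endpoints of the parameter interval.

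Let $\theta$ be a remaining value with $\xi(\theta)$ simple, and suppose that (V) fails at $(\xi(\theta),\xi'(\theta))$. Take $\mathbf u$, $(t_n,u^n)$ and $a$ from the first observation. By Lemma 4.7(a), the function
$$t\mapsto h(\xi_s(\theta+t),w_0,0)-\xi_\tau(\theta+t)$$
has the local minimum $0$ at $t=0$. Thus $\Gamma(s_0,\xi_s',w_0)=(\xi_s,\xi_s',0,\xi_\tau')$ at $\theta$. Lemma 3.2 gives $w_1$ such that
$$h_{ws}\xi_s'+h_{ww}w_1=0,\qquad h_{ss}[\xi_s',\xi_s']+h_{sw}[\xi_s',w_1]+h_s\xi_s''=\xi_\tau''.$$
By Taylor's formula,
$$h(\xi_s(\theta+t),w_0+tw_1,0)=\xi_\tau(\theta+t)+o(t^2).$$

Put $v:=u_2-\frac12\xi''(\theta)$. The limit in Lemma 4.7(b) equals $\ell_a(v)$, so $\ell_a(v)\ge0$. Lemma 4.7(c), with $v^n=(u^n-\xi(\theta+t_n))/t_n^2$, now gives $\varphi(\xi(\theta+t_n))<0$ for large $n$. This contradicts Lemma 4.7(a).

(ii) For each triple of charts arising from an active point, the set
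$$\Sigma:=\{g=0,\ \operatorname{rank}Dg=l\}$$
is a $C^k$ manifold of dimension at most $N+d-1$, by (4.2). The rank of $\pi|_\Sigma$ is $N-l+\operatorname{rank}D_{(y,z)}g$. A transversal point that is not simple is therefore the image of a point of some $\Sigma$ where this rank is at most $N-2$. Since
$$N-2+\frac{d+1}{k}\le N-1,$$
such points form an $\mathcal H^{N-1}$-null set by (F2). The case $\dim\Sigma\le N-2$ is immediate.

Discard this set. For each box, also discard the part of $\operatorname{gr}\beta$ lying over the exceptional set of Proposition 3.3, applied to $h(\cdot,\cdot,0)$ and $\beta$. This part is $\mathcal H^{N-1}$-null because $\beta$ is Lipschitz.

Let $u_0$ be a remaining transversal point, and let $a$ be active over it. The function $h(\cdot,w_0,0)-\beta$ has the minimum $0$ at $s_0$. Hence (3.3) holds and $\nabla\varphi(u_0)=\ell_a$. By (3.4) and Lemma 4.7(b), every jet $\mathbf u$ at $u_0$ that passes all tests satisfies
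$$\liminf_{t\to0^+}\varphi(\mathbf u(t))/t^2\ge0.\tag{4.5}$$
If (V) failed, Lemma 4.7(c) with $v^n=(u^n-\mathbf u(t_n))/t_n^2\to0$ would contradict (4.5). Lemma 4.6 now gives the equivalence.

For the last assertion, let $(g_0,Q_0)$ be a chart of $\operatorname{gr}K$ at $u_0$. By Lemma 4.7(a), $T_{\operatorname{gr}S}(u_0)$ is contained in the convex cone
$$\{v\mid Dg_0(u_0)v\in Q_0,\ \ell_a(v)\ge0\text{ for all active }a\text{ over }u_0\}.$$
If $T_{\operatorname{gr}S}(u_0)$ spans $U$, this cone has an interior point $v$. As $Dg_0(u_0)$ is surjective and $\ell_a\ne0$,
$$Dg_0(u_0)v\in\operatorname{int}Q_0,\qquad\ell_a(v)>0\ \text{ for all active }a\text{ over }u_0.\tag{4.6}$$

Let $\mathbf u$ be contingent to $\operatorname{gr}K$ and pass all tests. We claim that (4.6) implies, for each $\varepsilon>0$,
$$\mathbf u^\varepsilon(t):=\mathbf u(t)+\varepsilon t^2v\in\operatorname{gr}S\quad\text{for all small }t>0.\tag{4.7}$$
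Indeed, Lemma 2.3(ii) gives $\operatorname{dist}(g_0(\mathbf u(t)),Q_0)=o(t^2)$, so $\mathbf u^\varepsilon(t)\in\operatorname{gr}K$ for small $t>0$. Suppose that $\gamma(\mathbf u^\varepsilon(t_n))>0$ with $t_n\to0^+$. Along a subsequence, points witnessing this converge to an active point $a$ and eventually lie in its box. Hence $\varphi(\mathbf u^\varepsilon(t_n))\le0$. But (F1) and (4.5) give
$$\varphi(\mathbf u^\varepsilon(t))=\varphi(\mathbf u(t))+\varepsilon t^2\ell_a(v)+o(t^2)>0$$
for small $t>0$. This proves (4.7). Letting $\varepsilon\to0$ shows that $\mathbf u$ is adjacent to $\operatorname{gr}S$, so $S$ is exact.

(iii) Apply the proof of (ii) to the extended problem. It discards an $\mathcal H^{N+\dim Y-1}$-null subset of $U\times Y$.

Consider also the manifolds $g_0^{-1}(0)\times Y$ of positive codimension, where $g_0$ runs through the countable family of charts of $\operatorname{gr}K$. Discard those of codimension at least two. The others, together with the graphs of the functions $\beta$ of the extended problem, form a countable family of hypersurfaces. Discard the points where two of these meet without a common tangent hyperplane. By (F3), the discarded set is still null.

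Again by (F3), for almost every $b$ and $\mathcal H^{N-1}$-almost every $u_0\in\operatorname{gr}S_b$, the point $(u_0,b)$ is not discarded, and no graph of a function $\beta$ has a tangent hyperplane containing $U\times\{0\}$ there. Fix such a point. If there is no active point over it, the gap vanishes nearby. Then (V) and (R) hold, and Lemma 4.6 applies.

Otherwise, take $\bar c\in\operatorname{int}C$. Evaluate (4.4) on the vector whose $b$- and $z$-components equal $\bar c$ and whose other components vanish. This gives
$$\ell_a(0,\bar c)=\lambda_3\big(Dg_3(z_0)(-\bar c)\big)>0,$$
because $-\bar c$ is interior to $T_{-C}(z_0)=Dg_3(z_0)^{-1}Q_3$.

The functionals $\ell_a$ have the same kernel, so they are positive multiples of one another. This kernel does not contain $\{0\}\times Y$. Hence $(u_0,b)$ lies on none of the manifolds $g_0^{-1}(0)\times Y$ above, and $u_0\in\operatorname{int}\operatorname{gr}K$. The kernel does not contain $U\times\{0\}$ either, so (4.6) holds for some $v\in U\times\{0\}$.

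Apply (4.7) with this $v$ to jets with constant $b$-component. It shows that every jet at $u_0$ that is contingent to $\operatorname{gr}K$ and passes all tests for $F+b$ is adjacent to $\operatorname{gr}S_b$. Together with the first assertion of Lemma 4.6, this proves exactness. □

The following proposition shows that the smoothness in Theorem 4.5 is sharp. Its construction uses Whitney's idea [14] of prescribing derivatives on a fractal set.

**Proposition 4.8.** *Let $d\ge2$ and $0<\alpha<1$. Let $P=Y=\mathbb R$, $X=\mathbb R^d$, $C=\mathbb R_+$ and $K\equiv[-1,1]^d$. There is a single-valued $F$, locally of class $C^{d,\alpha}$, for which all three assertions of Theorem 4.5 fail.*

*Proof.* Put $\nu:=d-1+\alpha$ and $r:=2^{-d/\nu}<1/2$. Fix a bijection $\iota:\{0,1\}^d\to\{0,\dots,2^d-1\}$. Define a Cantor set $Z\subseteq[0,1]^d$ and a surjection $\sigma:Z\to[0,1]$ by
$$y=(1-r)\sum_{i\ge1}r^{i-1}\epsilon_i,\qquad\sigma(y):=\sum_{i\ge1}2^{-di}\iota(\epsilon_i),\qquad\epsilon_i\in\{0,1\}^d.$$
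If the expansions of $y$ and $y'$ first differ at $i$, then $|y-y'|\ge(1-2r)r^{i-1}$ and $|\sigma(y)-\sigma(y')|\le r^{\nu(i-1)}$. Therefore $|\sigma(y)-\sigma(y')|\le c|y-y'|^\nu$.

On the compact set $A:=\{(\sigma(y),y)\mid y\in Z\}$, assign to $a=(p_a,y_a)$ the polynomial $T_a(p,y):=(p-p_a)^2$. At $a$, the difference $T_a-T_{a'}$ has value $O(|a-a'|^{2\nu})$ and first derivatives $O(|a-a'|^\nu)$, uniformly on $A$. Its higher derivatives vanish. Since $2\nu\ge\nu+1=d+\alpha$, Whitney's compatibility conditions of class $C^{d,\alpha}$ hold.

The extension theorem [12, Chapter VI, Theorem 4] gives $f_0\in C^{d,\alpha}(\mathbb R^{1+d})$ with Taylor polynomial $T_a$ at each $a\in A$. Off $A$, this extension is a sum of polynomials $T_a$ multiplied by nonnegative cutoff functions. Hence $f_0\ge0$. Add to it a nonnegative $C^\infty$ function whose zero set is $A$ and whose derivatives all vanish on $A$. Call the sum $f$, and put
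$$F(x,y,p):=\{\langle e_1,x\rangle+f(p,y)\},$$
where $e_1$ is the first coordinate vector.

Let $|b|<1$. Since $\min_{y\in K}f(p,y)=0$ for $0\le p\le1$, we have $S_b(p)=\{x\in K\mid\langle e_1,x\rangle\ge-b\}$ for these $p$. Consider the points $u_0$ with
$$0<p_0<1,\qquad x_0\in\operatorname{int}K,\qquad\langle e_1,x_0\rangle=-b.$$
They form a set of positive $\mathcal H^{N-1}$-measure, and they are simple and transversal. Near each of them, the gap equals the distance to $\operatorname{gr}S_b$, so (R) holds.

Take $u_1=(1,0)$ and $u_2=(0,-e_1)$. The jet $\mathbf u$ is contingent to $\operatorname{gr}K$ but not to $\operatorname{gr}S_b$. It passes every test with $z_0>0$. Every other test has $(p_0,y_0)\in A$, and then
$$\mathbf z(t)=-t^2+f(p_0+t,\mathbf y(t))+o(t^2)=o(t^2).$$
Thus $\mathbf u$ passes all tests, and (4.1) fails. This disproves (ii) and (iii). With $b=0$ and $\xi(\theta)=(\theta,0)$, $0<\theta<1$, it also disproves (i). □

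The null sets and the rank conditions are needed even for polynomial data.

**Example 4.9.** Let $P=X=\mathbb R$, $K\equiv[-1,1]$ and $u_1=(1,0)$.

(a) Let $C=\mathbb R_+$ and $F=\{x+y^4-py^2\}$. Near $u_0=(0,0)$, the solutions are given by $x\ge\max\{p,0\}^2/4$. The point $u_0$ is simple and transversal, and (R) holds. However, the left-hand side of (4.1) is $[1/4,\infty)$, while the right-hand side, with all tests, is $[0,\infty)$. This is an instance of the effect studied in [7]. So the exceptional sets in Theorem 4.5 need not be empty.

(b) Let $C=\mathbb R_+^2$ and $F=\{(y^3-x,\,3x-y^3)\}$. Near the line $x=0$, we have $\gamma=\max\{-x,0\}$, so (R) holds. At $u_0=(p_0,0)$, a test with $y_0\ne0$ has $z_0\notin-C$. A test with $y_0=0$ has $\mathbf z(t)=t^2(-x_2,3x_2)\in E$. Thus, along the whole line, the right-hand side of (4.1) is $\mathbb R$ and the left-hand side is $\mathbb R_+$. So the words "simple" in (i) and "transversal" in (ii) cannot be deleted.

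## 5. Conclusions

Allowing the active points to move extends the second-order formula of [1] to feasible sets without isolated points. For finite-dimensional reducible data of class $C^{\max\{2,d+1\}}$, and under the first-order rank conditions of Theorem 4.5, condition (R) is necessary and sufficient for exactness outside a null set. For almost every shift of $F$, exactness holds almost everywhere without these conditions. The order of smoothness is sharp for $d\ge2$.

Two questions are left open. One is to find the sharp smoothness for derivatives of order three and higher. The other is to describe the second-order derivative, for data of this generality, along solution curves on which (R) fails.
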